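# A Short Proof of Cao's Theorem on Sensitivity Estimates, with a Corrected Converse

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cao (1989) studied when a finite difference of time averages, computed with a common random input, converges to the performance derivative of a stationary ergodic system. A short proof of his convergence theorem is given. For performance functions with jumps, under his two integrability conditions on the correlations, one splitting of the jump process replaces his conditional variance calculation and removes an independence assumption. The theorem also asserts that, when the jump probability is of exact order $\delta$, the run length $T$ and the increment $\delta$ must satisfy $T\delta\to\infty$. An example shows that this converse is false as stated. It is proved here when the limiting mean jump height is nonzero and jumps persist in time uniformly in $\delta$. His two companion theorems are also treated; the converse for independent inputs needs a nondegeneracy condition, which is identified exactly.

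## I. Introduction

Let a stationary ergodic system depend on a real parameter $\theta$. Write $x(\theta,t)$ for its state and $Y_\theta(t)=L[x(\theta,t)]$ for its performance at time $t$. The long-run performance is

$$J(\theta)=EY_\theta(0)=\lim_{T\to\infty}\frac1T\int_0^T Y_\theta(t)\,dt. \tag{1}$$

To estimate $J'(\theta)$, one can average the sample derivative along one run. One can also take a difference quotient of two runs, driven either by the same input or by independent inputs. Cao [1] gave a convergence theorem for each of these three estimates.

The principal result is his Theorem 2, on the common-input estimate when $Y_\theta(t)$ may jump as $\theta$ varies. Its proof conditions on the random set of times at which a jump is present, and evaluates the resulting variances in a three-part lemma. Our purpose is to avoid that calculation. We write the jump process as a multiple of its indicator plus a centered remainder. The covariances of these two pieces can be read directly from the hypotheses.

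Every sufficiency assertion of the three theorems is proved below under the hypotheses of [1] or weaker ones. The two "only if" assertions cannot be proved as stated, because they are false. For Theorem 2, we prove necessity when the limiting mean jump height is nonzero and a persistence condition holds. The latter is a weak form of a supposition introduced in the course of the proof in [1]. For Theorem 3, we find exactly when necessity holds.

The estimates are defined in Section II, and the theorems are proved in Section III. Section IV gives the counterexamples. The only tools are the ergodic theorem, Fubini's theorem, and the inequalities of Markov and Chebyshev.

The setting and the separation into smooth and jump terms are taken from [1], which contains the only earlier proof of the theorem known to us. For independent replications, the orders of the variances are well known [2]–[5]; the smooth case with common random numbers is studied in [6]. Our counterexample uses a phenomenon discovered by Castellana and Leadbetter [7] in density estimation (see also [8]): an irregular continuous-time path can give variance $O(1/T)$ however small the bandwidth. Our necessity proof borrows the principle that rigid window counts force periodicity, which appears in another form in [9].

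## II. The Three Estimates

We keep the standing assumptions of [1]. All processes are measurable and are time-invariant functionals of a stationary input $\chi$, so they are jointly stationary. The performance is integrable and $J$ is differentiable. The sample derivative $D(t)=\partial Y_\theta(t)/\partial\theta$ exists with probability one (w.p.1), and the process $D$ is integrable and ergodic.

For a process $z$ and a bounded Borel set $A$ of measure $|A|>0$, put

$$\langle z\rangle_A=\frac1{|A|}\int_A z(t)\,dt,\qquad \langle z\rangle_T=\langle z\rangle_{[0,T]}.$$

Fix $\theta$, and let $\chi_1,\chi_2$ be independent copies of $\chi$. The estimates are

$$\hat J_1=\langle D\rangle_T,\qquad 
\hat J_2=\frac{\langle Y_{\theta+\delta}\rangle_T-\langle Y_\theta\rangle_T}{\delta},\qquad
\hat J_3=\frac{\langle Y_{\theta+\delta}(\chi_2)\rangle_T-\langle Y_\theta(\chi_1)\rangle_T}{\delta}. \tag{2}$$

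We take $\delta>0$; negative increments are handled by reflecting the parameter. A *path* is a sequence of pairs $(\delta,T)$ with $\delta\to0$ and $T\to\infty$. An estimate is *consistent* along a path if it tends to $J'(\theta)$ in probability.

## III. Convergence of the Estimates

### A. Convergence of Estimate 1

*Definition:* $Y$ is *uniformly differentiable* at $\theta$ if there are constants $\varepsilon(\delta)\to0$ such that, for each $t$,

$$\frac{Y_{\theta+\delta}(t)-Y_\theta(t)}{\delta}=D(t)+e_\delta(t),\qquad |e_\delta(t)|\le\varepsilon(\delta)\quad\text{w.p.1}. \tag{3}$$

More generally, [1] allows $Y$ to be a uniformly differentiable function plus a piecewise constant function of the parameter, which w.p.1 has no jump at $\theta$ itself. Let $h(t)$ be the increment of the second part from $\theta$ to $\theta+\delta$. Then

$$\frac{Y_{\theta+\delta}(t)-Y_\theta(t)}{\delta}=D(t)+e_\delta(t)+\frac{h(t)}{\delta}, \tag{4}$$

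with $e_\delta$ bounded as in (3). Define

$$I(t)=\mathbf 1\{h(t)\ne0\},\qquad p_\delta=P(I(0)=1),\qquad H_\delta=E[h(0)\mid I(0)=1].$$

As in [1], it is assumed that

$$p_\delta=g\delta+o(\delta),\qquad H_\delta\to H \tag{5}$$

for finite $g$ and $H$. We say that $Y$ has the *jump form* when (4) and (5) hold. Uniform differentiability is the case $h=0$. Quantities conditioned on a null event are immaterial, since they will always be multiplied by its probability.

Since $Eh(0)=p_\delta H_\delta$, taking expectations in (4) and letting $\delta\to0$ gives

$$J'(\theta)=ED(0)+gH. \tag{6}$$

The ergodic theorem gives $\hat J_1\to ED(0)$ w.p.1. This proves the first result.

**Theorem 1:** *If $Y$ is uniformly differentiable, or has the jump form with $g=0$ or $H=0$, then $\hat J_1\to J'(\theta)$ w.p.1 as $T\to\infty$.*

### B. Convergence of Estimate 2

Averaging (4) over $[0,T]$ and subtracting (6) gives

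$$\hat J_2-J'(\theta)=\big[\langle D\rangle_T-ED(0)\big]+\langle e_\delta\rangle_T+\left[\frac{\langle h\rangle_T}{\delta}-gH\right]. \tag{7}$$

Along every path the first two terms tend to zero w.p.1: the first by the ergodic theorem, and the second because $|\langle e_\delta\rangle_T|\le\varepsilon(\delta)$ (Appendix A). Only the last term remains.

The correlations of the jump heights and of the jump events are

$$R_\delta(\tau)=E\big[(h(0)-H_\delta)(h(\tau)-H_\delta)\mid I(0)=I(\tau)=1\big],$$

$$K_\delta(\tau)=\rho_\delta(\tau)-p_\delta,\qquad\text{where }\rho_\delta(\tau)=P(I(\tau)=1\mid I(0)=1).$$

Here $h(0)$ is taken to be square integrable, so that $R_\delta$ is defined. Conditions (20) and (21) of [1] require constants $R_*,K_*$ such that, for all small $\delta$,

$$\int_0^\infty|R_\delta(\tau)|\,d\tau\le R_*,\qquad \int_0^\infty|K_\delta(\tau)|\,d\tau\le K_*. \tag{8}$$

**Lemma 1:**

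*a) If $z$ is stationary and square integrable, and $\int_0^\infty|\operatorname{Cov}(z(0),z(\tau))|\,d\tau\le C$, then $\operatorname{Var}\langle z\rangle_A\le 2C/|A|$.*

*b) Under (8),*

$$\operatorname{Var}\langle h\rangle_A\le \frac{4p_\delta\,(R_*+H_\delta^2K_*)}{|A|}. \tag{9}$$

Part a) is standard. Part b) is part a) applied to the two terms of $h=(h-H_\delta I)+H_\delta I$. Both are written out in Appendix B.

For the converse, say that the jumps are *persistent* if there are $a>0$ and $\eta<1$ such that, for all small $\delta$,

$$E\big[\,|h(\tau)|\,\mathbf 1\{h(0)=0\}\big]\le\eta\,|Eh(0)|,\qquad 0\le\tau\le a. \tag{10}$$

In [1] the heights are nonnegative, and their law is assumed not to depend on whether jumps occur at other times. The left side of (10) is then $H_\delta p_\delta[1-\rho_\delta(\tau)]$, so (10) simply says that $\rho_\delta\ge1-\eta$ on $[0,a]$. The necessity argument of [1] supposes that $\rho_\delta(\tau)\to1$ as $\tau\to0$, and needs this uniformly in $\delta$. That supposition gives (10) for every $\eta>0$. We need it for just one $\eta<1$.

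**Theorem 2:**

*1) If $Y$ is uniformly differentiable, then $\hat J_2\to J'(\theta)$ w.p.1 along every path.*

*2) Let $Y$ have the jump form and satisfy (8).*

- *a) If $g\neq0$, then $\hat J_2$ is consistent along every path with $T\delta\to\infty$. If also $H\ne0$ and the jumps are persistent, it is consistent along no other path.*
- *b) If $g=0$ and $p_\delta=O(\delta^2)$, as happens when $p_\delta$ has a finite second derivative at $0$, then $\hat J_2$ is consistent along every path.*

*Proof:* 1) The last term of (7) is zero.

2a) *Sufficiency, and* 2b): The mean of $\langle h\rangle_T/\delta$ is $p_\delta H_\delta/\delta\to gH$. By (9), its variance is $O(p_\delta/(T\delta^2))$. Hence, by (7) and Chebyshev's inequality,

$$\frac{p_\delta}{T\delta^2}\to0\quad\Longrightarrow\quad \hat J_2\text{ is consistent}. \tag{11}$$

The ratio is $O(1/(T\delta))$ in case a) and $O(1/T)$ in case b).

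2a) *Necessity:* Put $Z=h/Eh(0)$, which has mean one. By (7), consistency means that $\langle Z\rangle_T\to1$ in probability. Suppose that this holds and $T\delta\not\to\infty$. Pass to a subsequence on which $T\delta\to c<\infty$.

Choose $\lambda\in(\eta,1)$, and then $\beta\in(0,1]$ such that $\beta cg/a+\eta/\lambda<1$. If $c=0$, take $\beta=1$. Set

$$s=\beta T,\qquad B_k=\langle Z\rangle_{[kT,\,kT+s]}.$$

We show that $B_0$ cannot tend to one in probability, and then that it must.

Let $G$ be the event that $h$ vanishes at all the grid points $0,a,2a,\dots$ in $[0,s]$. Then $P(G^c)\le(s/a+1)p_\delta$. Each $t\in[0,s]$ follows a grid point by at most $a$, so (10) and stationarity give $E[|Z(t)|\mathbf 1_G]\le\eta$. Thus $E[|B_0|\mathbf 1_G]\le\eta$, and Markov's inequality yields

$$P(B_0\ge\lambda)\le\Big(\frac sa+1\Big)p_\delta+\frac\eta\lambda\;\longrightarrow\;\frac{\beta cg}{a}+\frac\eta\lambda<1. \tag{12}$$

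So $B_0$ does not tend to one. If $c=0$, then $B_0=\langle Z\rangle_T$, and this is already a contradiction.

Let $c>0$. Sliding a window of length $T$ forward by $s$ gives

$$\beta\,(B_{k+1}-B_k)=\langle Z\rangle_{[kT+s,\,(k+1)T+s]}-\langle Z\rangle_{[kT,\,(k+1)T]}.$$

Both averages on the right have the law of $\langle Z\rangle_T$, so their difference tends to zero in probability. Hence, for fixed $n$, the mean $M_n=(B_0+\dots+B_{n-1})/n$ satisfies $M_n-B_0\to0$ in probability.

Now $M_n$ is the average of $Z$ over a set of measure $n\beta T$. Since $gH\ne0$, (9) gives $\operatorname{Var}M_n\le C/(n\beta T\delta)$, with $C$ independent of $n$. Therefore, for every $\gamma>0$,

$$\limsup P(|B_0-1|>2\gamma)\le\frac{C}{\gamma^2n\beta c}.$$

As $n$ is arbitrary, $B_0\to1$ in probability. This contradicts (12). ∎

### C. Convergence of Estimate 3

Assume, as in [1], that the process $Y_\theta$ has finite variance and an absolutely integrable covariance function. Put

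$$W_T=\sqrt T\,\big[\langle Y_\theta(\chi_2)\rangle_T-\langle Y_\theta(\chi_1)\rangle_T\big].$$

Then

$$\hat J_3=\hat J_2(\chi_2)+\frac{W_T}{\delta\sqrt T}. \tag{13}$$

The variable $W_T$ has mean zero and, by Lemma 1a), bounded variance. If $T\delta^2\to\infty$, the last term of (13) vanishes in probability, and $\hat J_2$ is consistent by (11). So $\hat J_3$ is consistent.

Call $Y_\theta$ *nondegenerate* if there is no sequence $T\to\infty$ along which $W_T\to0$ in probability. A central limit theorem for $\langle Y_\theta\rangle_T$ with positive variance is enough for this.

Suppose that $\hat J_3$ is consistent. Form it twice, with the same third independent input for the perturbed run, and with $\chi_1$ and $\chi_2$, respectively, for the unperturbed run. Subtraction shows that $W_T/(\delta\sqrt T)\to0$ in probability. If $Y_\theta$ is nondegenerate, no subsequence can therefore keep $T\delta^2$ bounded.

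If instead $W_T\to0$ in probability along some sequence, take $\delta=T^{-1/2}$ on that sequence. Then (11) and (13) show that $\hat J_3$ is consistent, although $T\delta^2=1$. We have proved the following.

**Theorem 3:** *Let $Y$ have the jump form and satisfy (8), and let $Y_\theta$ have finite variance and an absolutely integrable covariance function. Then $\hat J_3$ is consistent along every path with $T\delta^2\to\infty$. These are the only such paths if and only if $Y_\theta$ is nondegenerate.*

### D. Discussion

The sufficiency proof uses neither the sign of the heights nor their independence from the jump events. Part 2a) does not use the second derivative of $p_\delta$ assumed in [1].

The condition $H\ne0$ in the converse cannot be removed. If $h\ge0$ and $gH=0$, then

$$E|\langle h\rangle_T|/\delta=p_\delta H_\delta/\delta\to0.$$

So $\hat J_2$ is consistent along every path, even without (8). For nonnegative heights, this also proves part 2b) without (8) or the condition $p_\delta=O(\delta^2)$.

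The necessity argument in [1] bounds a variance from below, which does not by itself exclude convergence in probability. Its bound also vanishes when the jump height is constant. The proof above treats convergence in probability directly and covers constant heights.

## IV. An Example

Consider the stationary solution of

$$dx=-(x-\theta)\,dt+\sqrt2\,dw,\qquad L(x)=\mathbf 1\{x\ge0\},$$

at $\theta=0$. Here $x(\theta,t)=\theta+V(t)$, where $V$ is an Ornstein–Uhlenbeck process with standard normal marginal density $\phi$. Thus

$$h(t)=\mathbf 1\{-\delta\le V(t)<0\}.$$

The probability $p_\delta$ is smooth in $\delta$, with $g=\phi(0)>0$. The heights are constant, so $H_\delta=1$ and $R_\delta=0$.

The transition density $\phi_\tau(v\mid u)$ is normal with mean $e^{-\tau}u$ and variance $1-e^{-2\tau}$. Consequently

$$m(\tau)=\sup_{|u|,|v|\le1}|\phi_\tau(v\mid u)-\phi(v)|$$

is $O(\tau^{-1/2})$ near zero, $O(e^{-\tau})$ near infinity, and bounded in between. It is therefore integrable. For $\delta\le1$, integrating over $v\in[-\delta,0)$ and averaging over $u$ gives $|K_\delta(\tau)|\le\delta\,m(\tau)$.

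All the stated hypotheses of Theorem 2a) of [1] hold. By continuity of $V$, we even have $\rho_\delta(\tau)\to1$ as $\tau\to0$ for each fixed $\delta$. Yet (9), applied with $K_*=\delta\int_0^\infty m$, gives

$$\operatorname{Var}\big(\langle h\rangle_T/\delta\big)=O(1/T).$$

Thus $\hat J_2$ is consistent along *every* path, including those with $T\delta\to0$. The converse in that theorem is false without an additional hypothesis.

Next replace $Y_\theta$ by $Y_\theta-Y_0$. The jump process is unchanged and the unperturbed run is identically zero. Then $\hat J_3=\hat J_2(\chi_2)$ is consistent along every path. So the converse in Theorem 3 of [1] also fails as stated.

For a case with persistent jumps, keep $x=\theta+V$ and the same $L$, but let $V$ be redrawn independently from $\phi$ at the points of a unit-rate Poisson process. Now

$$\rho_\delta(\tau)=e^{-\tau}+(1-e^{-\tau})p_\delta.$$

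Condition (8) holds, and (10) holds with $a=1$ and $\eta=1-e^{-1}$. By Theorem 2, $\hat J_2$ is consistent exactly when $T\delta\to\infty$.

## V. Conclusion

The sufficiency statements in Cao's theorems follow from the ergodic theorem and an elementary covariance bound. For the common-input estimate with jumps, under (8), they reduce to the single criterion $p_\delta/(T\delta^2)\to0$.

The converses need more than was originally stated. The condition $T\delta\to\infty$ is necessary when $gH\neq0$ and the jumps are persistent. Under the hypotheses of Theorem 3, the condition $T\delta^2\to\infty$ is necessary for the independent-input estimate precisely when the unperturbed performance is nondegenerate.

## Appendix

### A. The Bound on $\langle e_\delta\rangle_T$

Fix $\delta$. By (3) and Fubini's theorem, w.p.1 we have $|e_\delta(t)|\le\varepsilon(\delta)$ for almost every $t$. Hence $|\langle e_\delta\rangle_T|\le\varepsilon(\delta)$ for all $T$. A path involves only countably many $\delta$, so one null set serves for the whole path.

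If the null set in (3) is independent of $\delta$, the same argument gives part 1) of Theorem 2 as an unrestricted joint limit in $(\delta,T)$. This is the case when the sample functions are right continuous in the parameter: take $\varepsilon$ nondecreasing and right continuous, and approach $\delta$ from above through rationals.

### B. Proof of Lemma 1

*Part a):* The covariance function $r$ of $z$ is even, so

$$|A|^2\operatorname{Var}\langle z\rangle_A=\int_A\int_A r(t-t')\,dt\,dt'\le|A|\int_{-\infty}^\infty|r(\tau)|\,d\tau\le2C|A|.$$

*Part b):* Let $u=h-H_\delta I=(h-H_\delta)I$, which has mean zero. By the definitions of $R_\delta$ and $K_\delta$,

$$|Eu(0)u(\tau)|=P(I(0)=I(\tau)=1)\,|R_\delta(\tau)|\le p_\delta|R_\delta(\tau)|,$$

$$\operatorname{Cov}(I(0),I(\tau))=p_\delta K_\delta(\tau).$$

Apply part a) to $u$ and to $I$, and use

$$\operatorname{Var}\langle h\rangle_A\le2\operatorname{Var}\langle u\rangle_A+2H_\delta^2\operatorname{Var}\langle I\rangle_A.\qquad∎$$
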